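# ON THE LIMITS OF OLD EVIDENCE IN OPEN-MINDED INDUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sterkenburg and de Heide [23] obtain a Bayesian who adopts new hypotheses and still converges to the truth, at the price of giving them no credit for old evidence. We determine when this price must be paid, by any method whatsoever. On a given class of statistical hypotheses, some truth-convergent method can accept new theories on old evidence alone if and only if each hypothesis has a single significance test that works against all its rivals. The same condition decides whether a method can ignore the dates of proposal, and whether its probability-one guarantee can be independent of future proposals. A *critical* open-minded Bayesian meets these demands whenever they can be met. A method that also ignores the order of proposal succeeds only on classes that are learnable without any proposals.

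**§1. Introduction.** Does it matter whether a hypothesis was proposed before or after the evidence that it fits? Keynes [15] held that it does not. In Musgrave's terms [18], his is a *logical* theory of confirmation, as opposed to a *historical* one. Scientific practice seems to support both sides. We distrust models fitted after the fact, yet general relativity drew decisive support from the long-known anomaly in Mercury's orbit [11].

The question becomes precise for an agent who receives new hypotheses while the data come in. Putnam [21] asked that such an agent converge to the truth whenever the truth is proposed. Wenmackers and Romeijn [24] describe *open-minded* Bayesians who can credit a new statistical hypothesis with its likelihood on old data. Sterkenburg and de Heide [23] show that these agents can be misled forever by overfitting hypotheses. Their own *forward-looking* agent is truth-convergent, because it judges each hypothesis only on data that follow its proposal.

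This leaves open whether the fault lies with one way of using old evidence or with its use as such. Sterkenburg and de Heide also raise two further issues. Their probability-one set of successful data streams depends on how hypotheses are generated, and they suggest that restricting the hypotheses might remove this dependence. They also ask how a rule for *when* to accept new hypotheses would interact with truth-convergence.

We show that these questions have a common answer. Call a class of hypotheses *testable* if each member has one significance test that detects every persistently disagreeing rival in the class, whenever that rival is true. Our main result, Theorem 4.3, says that the testable classes are exactly those on which old evidence can suffice for accepting a new theory, those on which the dates of proposal can be ignored, and those on which the probability-one set can be independent of future proposals. Together with Theorem 3.1 and Proposition 4.4, it settles how much history a method needs.

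| What the method knows about the proposals | Where truth-convergence is attainable | Ergodic Markov | Ergodic | Stationary |
|---|---|---|---|---|
| Which were made | Exactly on classes learnable without proposals | yes | no | no |
| Also their order | Exactly on testable classes | yes | yes | no |
| Also their dates | On all classes [23] | yes | yes | yes |

Earlier formal arguments for the value of prediction treat it as evidence about the theorist's reliability [17] or about overfitting [12]. Putnam's argument for attending to the history of proposals rests on computability. The limits found here hold for every method, however powerful. The classes learnable without proposals were characterized by Noguchi [19]. Pomatto [20] studies a different notion of testability, concerned with screening out ignorant forecasters, which likewise leads to a criterion in terms of mixtures.

Section 2 sets up the framework. Section 3 establishes the limits. Its central result is that finitely many proposals can bring any truth-convergent method to a point where, if a hypothesis passes a certain fixed test, only novel success can dislodge it. Section 4 presents the critical open-minded Bayesian and derives the characterization. The longer proofs are in the appendix.

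As in [23], convergence means weak merger: the error in the next-step forecast tends to zero. We make no claims about rates or computability.

**§2. The open-minded methods.** We describe the framework (Section 2.1), the demands one might place on a method (Section 2.2), and testability (Section 2.3).

***2.1. Formal framework.***

*2.1.1. Outcomes and hypotheses.* Let $\Omega=\{0,1\}^\omega$ be the space of outcome streams. We write $E^t$ for the first $t$ outcomes, and identify a finite sequence with the set of streams extending it. A *hypothesis* is a Borel probability measure on $\Omega$. The fair coin is $\lambda$. Throughout, $\mathcal C$ is a nonempty class of hypotheses.

For a finite measure $H$, put $H[E^t]:=H(E^t1)/H(E^t)$, with value $1/2$ if the denominator vanishes. Write

$$d_t(G,H):=\big|G[E^t]-H[E^t]\big|.$$

Hypotheses $G$ and $H$ *agree* on a stream if $d_t(G,H)\to0$ along it. The Borel set of streams on which they do not agree is $D(G,H)$.

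A class $\mathcal C$ is *learnable* if there is a function $R$ from finite sequences to $[0,1]$ such that, for each $H\in\mathcal C$, we have $H$-almost surely (a.s.) $R(E^t)-H[E^t]\to0$.

*2.1.2. Records, schemes, and methods.* A *record* is a nonempty finite list

$$L=((H_1,t_1),\dots,(H_n,t_n))$$

of distinct hypotheses with *dates* $0=t_1\le\dots\le t_n$. For $t>t_n$, let $L+_tG$ be $L$ with $(G,t)$ appended, or $L$ itself if $G$ is already on it.

A *scheme* assigns a record $L(E^t)$ to each finite sequence. The initial record has all dates $0$, and $L(E^{t+1})$ extends $L(E^t)$ by finitely many entries dated $t+1$, possibly none. A scheme thus models a theorist who may react to the data in any way. It involves only countably many records and hypotheses. A record or scheme is *over* $\mathcal C$ if its hypotheses belong to $\mathcal C$.

A *method* is any function $M$ that takes $E^t$ and a record with dates at most $t$, and returns a forecast $M(E^t,L)\in[0,1]$ for the probability of outcome $1$.

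DEFINITION 2.1. *A method $M$ is* truth-convergent on $\mathcal C$ *if for every scheme over $\mathcal C$ and every $H^*\in\mathcal C$, it holds $H^*$-a.s. that*

$$H^*\text{ is eventually on the record}\ \Longrightarrow\ M(E^t,L(E^t))-H^*[E^t]\to0.$$

This is the guarantee of [23], except that we allow several proposals between two observations. Among the negative results, only Theorem 3.1 needs this allowance.

A fixed record $L$ over $\mathcal C$ determines a scheme that ignores the data. So a truth-convergent method satisfies, for each $H$ on $L$,

$$M(E^t,L)-H[E^t]\to0\qquad H\text{-a.s.}\tag{1}$$

***2.2. Four demands.*** The first two demands restrict the use of history. A method is **logical** if it depends on the record only through its set of hypotheses. It is **undated** if it depends on the record only through the ordered list $H_1,\dots,H_n$.

The third demand is that old evidence can suffice. A method is **prompt** on $\mathcal C$ if for every record $L$ over $\mathcal C$ and every $G\in\mathcal C$,

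$$M(E^t,L+_tG)-G[E^t]\to0\qquad G\text{-a.s.}\tag{2}$$

Here $t$ is both the date of the proposal and the date of the forecast. So (2) says that if the truth is proposed after enough evidence has accumulated, the forecast is nearly right on that very day. By (1), an undated truth-convergent method is prompt.

The fourth demand is statement (i) of [23], Section 4.1.1. A *hypothesis stream* is a dated list like a record, but possibly infinite, with finitely many entries per date. Write $L_t$ for its entries dated at most $t$. A method is **scheme-independent** on $\mathcal C$ if, for every record $L$ over $\mathcal C$ and every $H^*$ on $L$, there is a single Borel set of $H^*$-probability one on which

$$M(E^t,L_t)-H^*[E^t]\to0$$

for *all* hypothesis streams over $\mathcal C$ that begin with $L$. Since a scheme has countably many records, this implies truth-convergence.

***2.3. Tests.*** A *test* of $H$ is a sequential $p$-value. That is, it is a function $p$ from finite sequences to $[0,1]$, nonincreasing along every stream, whose limit $p_\infty$ satisfies $H(p_\infty\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$. The hypothesis *passes* on a stream if $p_\infty>0$, and *fails* otherwise.

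The pass set has $H$-probability one. Conversely, every Borel set of $H$-probability one contains the pass set of some test (Lemma 6.1).

DEFINITION 2.2. *A class $\mathcal C$ is* testable *if each $H\in\mathcal C$ has a test whose pass set $A_H$ satisfies*

$$G\big(A_H\cap D(G,H)\big)=0\quad\text{for all }G\in\mathcal C.\tag{3}$$

The test must be chosen without knowing the rival. Condition (3) then says that if $H$ keeps making wrong forecasts, it runs into an anomaly that can be recognized before anyone has thought of the right theory.

**§3. The limits of old evidence.** We consider logical methods (Section 3.1), arbitrary methods (Section 3.2), and methods that rely on Bayes's theorem alone (Section 3.3).

***3.1. Logical methods.*** It is helpful, one would think, to be given a finite set that contains the truth. For a logical method this help has no value in the limit.

THEOREM 3.1. *Some logical method is truth-convergent on $\mathcal C$ if and only if $\mathcal C$ is learnable.*

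*Proof.* If $R$ learns $\mathcal C$, follow $R$ and ignore the record. Conversely, let $M$ be logical and truth-convergent. With $S,S'$ ranging over nonempty finite subsets of $\mathcal C$, put

$$R(E^t):=\inf_S\ \sup_{S'\supseteq S}M(E^t,S').$$

Given $E^t$ and $S$, choose $S_1$ all of whose finite supersets yield forecasts below $R(E^t)+2^{-t}$. Some finite $S'\supseteq S\cup S_1$ yields a forecast above $R(E^t)-2^{-t}$. Thus every finite set can be enlarged so as to bring the forecast within $2^{-t}$ of $R(E^t)$.

For $H^*\in\mathcal C$, take a scheme that starts with $H^*$ and makes such an enlargement at every step. Truth-convergence gives $R(E^t)-H^*[E^t]\to0$, $H^*$-a.s. □

***3.2. Anomaly or novel success.*** Fix a method $M$, a class $\mathcal C$, and $H\in\mathcal C$. The event that the method *defects* from $H$ after $G$ is proposed at time $t$ is

$$\mathrm{Def}_\varepsilon(L,t,G):=\big\{\,|M(E^u,L+_tG)-H[E^u]|>\varepsilon\text{ for some }u\ge t\,\big\}.$$

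DEFINITION 3.2. *The hypothesis $H$ is* $\varepsilon$-entrenched *at $(E^t,L)$ if $H(E^t)>0$ and*

$$H\big(\mathrm{Def}_\varepsilon(L,t,G)\mid E^t\big)\le\varepsilon\quad\text{for all }G\in\mathcal C.\tag{4}$$

Suppose that this holds with $\varepsilon<1$. Defection at time $t$ itself would have conditional probability one, so

$$|M(E^t,L+_tG)-H[E^t]|\le\varepsilon\quad\text{for all }G\in\mathcal C.\tag{5}$$

No rival moves the method on old evidence, however well it fits.

Moreover, a rival needs substantial success on new evidence. Let $G(E^t)>0$, let $\sigma$ be the first time of defection, and let $b\ge1$. Summing over the possible values of $E^\sigma$, we get from (4)

$$G\Big(\sigma<\infty\text{ and }G(E^\sigma\mid E^t)\le b\,H(E^\sigma\mid E^t)\ \Big|\ E^t\Big)\le b\varepsilon.$$

So even a true rival is unlikely to dislodge $H$ until its Bayes factor *on the new data* is of order $1/\varepsilon$.

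THEOREM 3.3. *Let $M$ be truth-convergent on $\mathcal C$, and let $L_0$ be a record over $\mathcal C$ containing $H$. There are a test of $H$ and a countable set $\mathcal L$ of records over $\mathcal C$ extending $L_0$ with the following property. On every stream on which $H$ passes, and for every $\varepsilon>0$, there is an $L\in\mathcal L$ such that $H$ is $\varepsilon$-entrenched at $(E^t,L)$ for all sufficiently large $t$.*

*Proof.* Deferred to Appendix 6.2. The argument is a probabilistic relative of Blum and Blum's locking-sequence lemma [3], applied to proposals rather than data. □

Thus every truth-convergent method implicitly carries a significance test for each hypothesis. The method may be generous to some newcomers. But if the old hypothesis passes its test, finitely many proposals can exhaust this generosity.

COROLLARY 3.4. *If some method is both truth-convergent and prompt on $\mathcal C$, then $\mathcal C$ is testable.*

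*Proof.* For $H\in\mathcal C$, apply Theorem 3.3 with $L_0=((H,0))$. Let $G\in\mathcal C$. As $\mathcal L$ is countable, (2) holds $G$-a.s. for all $L\in\mathcal L$ at once. If $H$ passes on such a stream, then (2) and (5) give $\limsup_t d_t(G,H)\le\varepsilon$ for every $\varepsilon\in(0,1)$. This proves (3). □

***3.3. The retroactive Bayesian.*** Call $M$ a *retroactive Bayesian* if

$$M(E^t,L)=\frac{\sum_j\pi_jH_j(E^t1)}{\sum_j\pi_jH_j(E^t)}$$

whenever the denominator is positive, for a prior $(\pi_j)$ over the hypotheses on $L$. The prior may depend on both $L$ and $E^t$. The hybrid agent of [24] has this form.

For $r\in(0,1]$, say that $M$ *discounts no faster than $r$* if, for every $L$ and every $G$ not on $L$, there is $c>0$ such that the prior of $G$ at $(E^t,L+_tG)$ is always at least $cr^t$. Positive priors that depend only on the ordered list of hypotheses satisfy this with $r=1$.

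Let $\mathsf{Erg}$ be the class of stationary ergodic hypotheses.

THEOREM 3.5. *There is a retroactive Bayesian that discounts no faster than $r$ and is truth-convergent on $\mathsf{Erg}$ if and only if $r\le1/2$.*

*Proof.* Deferred to Appendix 6.3. □

A hypothesis can gain at most a factor $2$ per observation on the fair coin. So the retroactive Bayesian must be prepared to discount a newcomer's prior at the full rate at which old evidence can support it. Yet $\mathsf{Erg}$ is testable (Proposition 4.4), and old evidence can safely be used on it, as we now show.

**§4. The critical open-minded Bayesian.** We specify the agent (Section 4.1), verify its guarantees (Section 4.2), and derive the characterization (Sections 4.3–4.5).

***4.1. Specification.*** The agent supplements conditionalization with model checking, in the spirit of Box [4] and Gelman and Shalizi [10]. A hypothesis receives full credit for old evidence provided that each predecessor either nearly agrees with it or is doing badly on its own test.

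Fix a test $p_H$ for every hypothesis $H$. Given $H_1,\dots,H_j$, define the *objection* to $H_j$ by

$$o_j(E^t):=\max_{i<j}\ p_{H_i}(E^t)\cdot d_t(H_i,H_j),$$

with $o_1=0$. By Lemma 6.2, there is a sequence of *tolerances* $\delta_j(t)\le1/j$, tending to $0$ as $t\to\infty$, such that $H_j$-a.s.

$$o_j(E^t)\to0\ \Longrightarrow\ o_j(E^t)\le\delta_j(t)\text{ for all large }t.\tag{6}$$

Fix one such sequence for each ordered list $H_1,\dots,H_j$. Say that $H_j$ is *cleared* at $E^t$ if $o_j(E^t)\le\delta_j(t)$. Clearance does not depend on any dates.

A hypothesis that is not cleared is judged on new data only. Let $\widetilde H_j$ be the measure generated by the next-step probabilities $1/2$ at times before $t_j$, and $H_j[\cdot]$ from time $t_j$ on. This is the device that Sterkenburg and de Heide take from Chernov and Vovk [5], with the fair coin in place of the agent's own past forecasts.

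The **critical open-minded Bayesian** has three steps.

*New hypothesis.* The $j$-th hypothesis receives prior weight $2^{-j}$ and tolerances $\delta_j$.

*Evidence $E^t$.* Each hypothesis on the record receives the weight

$$w_j:=\begin{cases}2^{-j}H_j(E^t)&\text{if }H_j\text{ is cleared at }E^t,\\ 2^{-j}\widetilde H_j(E^t)&\text{otherwise.}\end{cases}$$

*Forecast.* The agent announces $\sum_jw_jH_j[E^t]\big/\sum_jw_j$, or $1/2$ if all weights vanish.

The **undated variant** gives weight $0$ to hypotheses that are not cleared. It is a hybrid agent in the sense of [24], together with a rule for when a hypothesis is admitted to the model.

***4.2. Verification.***

THEOREM 4.1.

(a) *For any choice of tests, the critical Bayesian is truth-convergent on the class of all hypotheses.*

(b) *For every record $L$ and hypothesis $G$, the following holds $G$-a.s. If each hypothesis on $L$ either fails its test or agrees with $G$, then the critical Bayesian satisfies $M(E^t,L+_tG)-G[E^t]\to0$.*

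(c) *If the tests of the members of $\mathcal C$ satisfy (3), then the critical Bayesian is prompt on $\mathcal C$, and its undated variant is scheme-independent on $\mathcal C$.*

*Proof.* Deferred to Appendix 6.4. □

Part (b) matches Theorem 3.3. Let $M'$ be any method that is truth-convergent on all hypotheses, and equip the critical Bayesian with the tests extracted from $M'$ by that theorem, with $L_0=((H,0))$. Suppose the critical Bayesian does not promptly recognize the truth $G$ on some stream. Then, a.s., some old $H$ passes its test while disagreeing with $G$. By (5), $M'$ also fails to recognize $G$ promptly on that stream, after some record beginning with $H$.

***4.3. The characterization.*** The obstacle to testability has a Bayesian description. Give the space of hypotheses its weak topology. A *prior on $\mathcal C$* is a Borel probability measure on this space that is concentrated on $\mathcal C$.

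DEFINITION 4.2. *A prior $\Pi$* imitates *$H$ if the measure*

$$m_\Pi(B):=\int G\big(B\cap D(G,H)\big)\,\Pi(dG)$$

*is not singular with respect to $H$.*

In the simplest case, $H=\int G\,\Pi(dG)$ although each $G$ a.s. disagrees with $H$. This is an unlearnable decomposition in the sense of [13]. An example is the fair coin, as a mixture of deterministic hypotheses.

In this case, compare two situations. In the first, $G$ is drawn from $\Pi$ and generates the data. In the second, $H$ generates the data, and a theorist fits $G$ to them by drawing from the posterior $\Pi(\cdot\mid E^t)$. The pair $(E^t,G)$ has the same distribution in both. Old evidence therefore cannot distinguish the discovery from the accommodation.

THEOREM 4.3. *For any class $\mathcal C$, the following are equivalent.*

(a) *$\mathcal C$ is testable.*

(b) *Some method is truth-convergent on $\mathcal C$ and prompt on $\mathcal C$.*

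(c) *Some method is truth-convergent on all hypotheses and prompt on $\mathcal C$.*

(d) *Some undated method is truth-convergent on $\mathcal C$.*

(e) *Some method is scheme-independent on $\mathcal C$.*

*If $\mathcal C$ is analytic, in particular if it is Borel, these are also equivalent to:*

(f) *No prior on $\mathcal C$ imitates a member of $\mathcal C$.*

*Proof.* By Theorem 4.1, (a) implies (c), (d), and (e). Each of (c) and (d) implies (b), and (b) implies (a) by Corollary 3.4.

Assume (e). For $H\in\mathcal C$, let $B$ be the probability-one set for the record $((H,0))$. For any other $G\in\mathcal C$, consider the hypothesis stream $((H,0),(G,1))$. The forecasts approach those of $H$ everywhere on $B$, and those of $G$ with $G$-probability one. Hence $G(B\cap D(G,H))=0$, and Lemma 6.1 gives (a).

If (a) holds, then $m_\Pi(A_H)=0$ and $H(A_H)=1$ for every $H\in\mathcal C$ and every prior $\Pi$ on $\mathcal C$. So (a) implies (f) for any class. The converse for analytic classes is proved in Appendix 6.5. □

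***4.4. Three familiar classes.*** Let $\mathsf{Mar}$ be the class of stationary ergodic Markov hypotheses of all finite orders, and $\mathsf{Sta}$ the class of all stationary hypotheses. Then $\mathsf{Mar}\subset\mathsf{Erg}\subset\mathsf{Sta}$.

PROPOSITION 4.4. *The class $\mathsf{Mar}$ is learnable. The class $\mathsf{Erg}$ is testable but not learnable. The class $\mathsf{Sta}$ is not testable.*

*Proof.* Deferred to Appendix 6.3. The claims about learnability are known, and the example we use is a binary version of those in [22] and [1]. □

So a logical theory of confirmation is adequate for Markov hypotheses. For ergodic hypotheses a method must consult the order of proposal, and old evidence can still suffice. For stationary hypotheses it must consult the dates, and no truth-convergent method can dispense with novel evidence.

***4.5. Discussion.*** Two variations show where the characterization ends.

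*4.5.1. A stronger independence.* In scheme-independence, the probability-one set may depend on the hypotheses that precede the truth, as it may in [23]. Call a method *fully* scheme-independent on $\mathcal C$ if one set for each $H^*\in\mathcal C$ works for all hypothesis streams over $\mathcal C$ containing $H^*$.

PROPOSITION 4.5. *If ZFC is consistent, it does not decide whether every testable class admits a fully scheme-independent method. Indeed it does not decide this for one particular compact testable class.*

*4.5.2. A weaker convergence.* The need for dates is tied to the demand that large errors eventually stop. If they need only become rare, the order of proposal is enough.

PROPOSITION 4.6. *There is an undated method such that, for every scheme and every $H^*$, it holds $H^*$-a.s. that if $H^*$ is eventually on the record, then*

$$\frac1T\sum_{t<T}\big|M(E^t,L(E^t))-H^*[E^t]\big|\to0.$$

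Both propositions are proved in Appendix 6.6. The weaker criterion does not rescue logical methods: the proof of Theorem 3.1 applies unchanged when truth-convergence and learnability are both read in this averaged sense.

**§5. Conclusion.** The failure found by Sterkenburg and de Heide has two sources. One is specific to Bayesian updating. Likelihoods alone cannot make safe use of old evidence even among ergodic hypotheses, and significance tests repair this. The other affects all methods. When a mixture of rivals can imitate a hypothesis, truth-convergence requires dates and novel predictions.

The resulting predictivism leaves room for cases like Mercury's. There the old evidence counted against the incumbent theory before its successor was available, and that is the circumstance in which the critical Bayesian gives a disagreeing newcomer full credit. It remains open which classes admit computable tests and tolerances, and whether Theorem 3.1 survives when at most one hypothesis may be proposed per observation.

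**§6. Appendix: Proofs.**

***6.1. Three lemmas.*** We use two standard facts. Ville's inequality says that a nonnegative supermartingale starting at $x$ ever reaches $\eta$ with probability at most $x/\eta$. Lévy's Borel–Cantelli lemma says that, for a filtration $(\mathfrak G_n)$ and events $S_n\in\mathfrak G_{n+1}$, infinitely many $S_n$ occur a.s. on the event $\sum_nP(S_n\mid\mathfrak G_n)=\infty$.

LEMMA 6.1. *Every Borel set $B$ with $H(B)=1$ contains the pass set of a test of $H$.*

*Proof.* Choose open sets $\Omega=U_0\supseteq U_1\supseteq\cdots$ containing $\Omega\setminus B$, with $H(U_k)\le2^{-k}$. Put $p(E^t):=\inf\{2^{-k}:E^t\subseteq U_k\}$. The limit $p_\infty$ is $0$ or of the form $2^{-k}$, and $\{p_\infty\le2^{-k}\}=U_k$. So $p$ is a test, with pass set $\Omega\setminus\bigcap_kU_k\subseteq B$. □

LEMMA 6.2. *Let $Z_t\ge0$ be random variables and let $c>0$. There is a deterministic sequence $\delta(t)\in(0,c]$ tending to $0$ such that, a.s. on $\{Z_t\to0\}$, we have $Z_t\le\delta(t)$ for all large $t$.*

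*Proof.* Choose $n_1<n_2<\cdots$ such that

$$P\Big(Z_t\to0\text{ and }\sup_{t\ge n_k}Z_t>1/k\Big)\le2^{-k}.$$

Set $\delta(t)=\min(c,1/k)$ for $n_k\le t<n_{k+1}$, and $\delta(t)=c$ for $t<n_1$. Apply the Borel–Cantelli lemma. □

LEMMA 6.3. *Let $H$ be a hypothesis.*

(a) *If countably many measures $m_k$ satisfy $\sum_km_k(\Omega)<\infty$, then $H$-a.s.*

$$\sum_k\frac{m_k(E^t)}{H(E^t)}\,d_t(m_k,H)\to0.\tag{7}$$

(b) *Fix a scheme. Whenever it adds a $j$-th entry at a finite sequence $s$, associate with that entry a finite measure $m_j$ such that $m_j(s)\le2^{-j-|s|}$. Then (7) holds $H$-a.s. with the sum taken over the entries of $L(E^t)$.*

*Proof.* (a) First take one measure $m$, and write $d_t=d_t(m,H)$. Under $H$, the ratio $X_t=m(E^t)/H(E^t)$ is a nonnegative supermartingale, so it is a.s. bounded. The inequality

$$\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1-\tfrac12(x-y)^2\qquad(x,y\in[0,1])$$

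gives $\mathbb E_H[\sqrt{X_{t+1}}\mid E^t]\le\sqrt{X_t}\,(1-d_t^2/2)$. Telescoping, $\mathbb E_H\sum_t\sqrt{X_t}\,d_t^2\le2\sqrt{X_0}$. Hence $\sqrt{X_t}\,d_t^2\to0$ a.s., and boundedness of $X_t$ gives $X_td_t\to0$.

So each term of (7) tends to $0$. By Ville's inequality, the probability that the terms with $k>K$ ever sum to $\eta$ or more is at most $\eta^{-1}\sum_{k>K}m_k(\Omega)$. Let $K\to\infty$ and then $\eta\to0$.

(b) Restrict each measure to the streams extending its sequence $s$. For fixed $j$, no sequence at which a $j$-th entry is added extends another such sequence. The corresponding masses therefore sum to at most $2^{-j}$. Apply (a) to the family of all the restricted measures. □

***6.2. Proof of Theorem 3.3.*** Fix $\varepsilon=1/k$, with $k\ge2$. We construct a scheme that follows $L_0$ through its last date, and is *free* at the next time.

Suppose the scheme is free at $E^t$, and the record so far is $L$. If $H(E^t)=0$, or if $H$ is $\varepsilon$-entrenched at $(E^t,L)$, the scheme adds nothing and is free at $t+1$.

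Otherwise some $G\in\mathcal C$ violates (4). By countable additivity there is a finite $v\ge t$ such that

$$H\big(|M(E^u,L+_tG)-H[E^u]|>\varepsilon\text{ for some }u\in[t,v]\ \big|\ E^t\big)>\varepsilon.$$

The scheme now starts a *challenge*. It passes to the record $L+_tG$, keeps this record through time $v$, and is free again at $v+1$. The challenge *succeeds* if the displayed event occurs.

Let $\rho_n$ be the stopping time at which the $n$-th challenge starts, with $\rho_n=\infty$ if there is none. Its success is determined by time $\rho_{n+1}$. On $\{\rho_n<\infty\}$, its probability of success given the outcomes up to $\rho_n$ exceeds $\varepsilon$. By Lévy's lemma, $H$-a.s., if there are infinitely many challenges then infinitely many succeed. But $H$ is on the record and $M$ is truth-convergent, so a.s. only finitely many succeed.

Consequently the Borel set $B_k$ of streams with finitely many challenges, and with $H(E^t)>0$ for all $t$, has $H$-probability one. On such a stream the scheme eventually has a constant record $L$, is always free, and starts no challenge. So $H$ is $(1/k)$-entrenched at $(E^t,L)$ for all large $t$.

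Let $\mathcal L$ collect the records extending $L_0$ in the schemes for all $k$. By Lemma 6.1, choose a test with pass set inside $\bigcap_kB_k$. Since $(1/k)$-entrenchment implies $\varepsilon$-entrenchment for all $\varepsilon\ge1/k$, the theorem follows. □

***6.3. Proofs of Theorem 3.5 and Proposition 4.4.*** Both use the following construction. Fix probabilities $q_n$ proportional to $n^{-3}$, for $n\ge1$. Let $v_1,v_2,\dots$ be nonempty binary words with $\ell:=\sum_nq_n|v_n|<\infty$.

Consider the Markov chain on pairs $(n,k)$ with $1\le k\le|v_n|$. It moves from $(n,k)$ to $(n,k+1)$ if $k<|v_n|$, and from $(n,|v_n|)$ to $(n',1)$ with probability $q_{n'}$. It is irreducible, with stationary probabilities $q_n/\ell$. Start it in the stationary distribution, and let state $(n,k)$ emit the $k$-th symbol of $v_n$. The output is a function of a stationary ergodic chain, so its law belongs to $\mathsf{Erg}$.

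*Proof of Theorem 3.5.* For a stream $y$ with initial segments $y^n$, let $F_y$ be the law obtained from the words $v_n=y^n$. Starting in state $(t,1)$ produces $y^t$, so

$$F_y(y^t)\ge q_t/\ell.\tag{8}$$

It follows that $F_y$ infinitely often gives the next symbol of $y$ a conditional probability above $7/8$. Otherwise $F_y(y^t)$ would decay exponentially.

Suppose that $M$ discounts no faster than $r>1/2$ and is truth-convergent on $\mathsf{Erg}$. Apply Theorem 3.3 with $H=\lambda$ and $L_0=((\lambda,0))$. For each hypothesis $G$, the $\lambda$-martingale $2^tG(E^t)$ is a.s. bounded. So there is a stream $y$ on which $\lambda$ passes, and on which $G(y^t)=O(2^{-t})$ for each of the countably many $G$ occurring in $\mathcal L$. By (5), some $L\in\mathcal L$ satisfies

$$|M(y^t,L+_tF_y)-1/2|\le1/4\quad\text{for all large }t.\tag{9}$$

By (8), $F_y$ is not on $L$. Its prior times its likelihood is at least $cr^tq_t/\ell$, whereas the corresponding sum over $L$ is $O(2^{-t})$. So its posterior tends to $1$, and $M(y^t,L+_tF_y)-F_y[y^t]\to0$. This contradicts (9).

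For the converse, take priors proportional to $2^{-j-t_j}$. The normalizing sum is at most $1$, so this method discounts no faster than any $r\le1/2$. If $H^*=H_i$ is on the record, the forecast error is at most

$$2^{i+t_i}\sum_j\frac{2^{-j-t_j}H_j(E^t)}{H^*(E^t)}\,d_t(H_j,H^*).$$

This tends to $0$, $H^*$-a.s., by Lemma 6.3(b). □

*Proof of Proposition 4.4.* Csiszár and Shields [6] give an estimator that, for every stationary irreducible Markov process of finite order on a finite alphabet, a.s. eventually equals the order. Forecasting by the empirical transition frequencies of the estimated order then learns $\mathsf{Mar}$, by the ergodic theorem.

For $H\in\mathsf{Erg}$, consider the streams on which every finite word has limiting frequency equal to its $H$-probability. These sets are Borel and pairwise disjoint, and each has probability one under its own hypothesis. By Lemma 6.1, $\mathsf{Erg}$ is testable.

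For $a\in\Omega$, let $G_a$ be the law obtained from the words $v_n=0^{n+1}1a_n1$. The underlying chain does not depend on $a$. Draw $a$ from $\lambda$, independently of the chain.

For each $n$ other than the index of the initial word, consider the a.s. finite time $t$ at which the chain first visits $(n,n+2)$. Then $E^t$ ends in $10^{n+1}1$. This ending identifies the state, so $G_a[E^t]=a_n$. But given the path of the chain and the bits of $a$ belonging to earlier words, $E^t$ is determined and $a_n$ is a fair bit. Any forecast $R(E^t)$ thus errs by at least $1/2$ with conditional probability at least $1/2$.

By Lévy's lemma and Fubini's theorem, for every $R$ and $\lambda$-almost every $a$, the forecasts of $R$ fail $G_a$-a.s. to approach those of $G_a$. So $\mathsf{Erg}$ is not learnable.

Finally, put $H:=\int G_a\,\lambda(da)\in\mathsf{Sta}$, and apply this conclusion to $R=H[\cdot]$. For the law $\Pi$ of $G_a$ we obtain $m_\Pi=H$. So $\Pi$ imitates $H$, and $\mathsf{Sta}$ is not testable. □

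***6.4. Proof of Theorem 4.1.*** Write $W=\sum_jw_j$. When $W>0$, the forecast differs from $H^*[E^t]$ by at most

$$\frac1W\sum_jw_j\,d_t(H_j,H^*).\tag{10}$$

*Part (a).* Fix a scheme and $H^*$. With $H^*$-probability one, all of the following hold.

(i) $H^*(E^t)>0$ for all $t$, and $\alpha:=\lim_tp_{H^*}(E^t)>0$.

(ii) $G(E^t)\,d_t(G,H^*)/H^*(E^t)\to0$ for each of the countably many $G$ in the scheme.

(iii) $\sum_j2^{-j}\widetilde H_j(E^t)\,d_t(H_j,H^*)/H^*(E^t)\to0$, where the sum is over the current record.

Here (ii) is Lemma 6.3(a). Item (iii) is Lemma 6.3(b), because $\widetilde H_j(E^{t_j})=2^{-t_j}$, and because $\widetilde H_j[E^t]=H_j[E^t]$ whenever $t\ge t_j$ and $\widetilde H_j(E^t)>0$.

Take such a stream, and suppose that $H^*$ is proposed on it as $H_i$. For $t\ge t_i$,

$$\widetilde H_i(E^t)=2^{-t_i}\frac{H^*(E^t)}{H^*(E^{t_i})}\ge2^{-t_i}H^*(E^t).$$

So $W\ge2^{-i-t_i}H^*(E^t)$, whether or not $H_i$ is cleared. The contribution to (10) of the hypotheses that are not cleared therefore tends to $0$, by (iii). That of the cleared hypotheses with $j\le i$ tends to $0$, by (ii).

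For a cleared hypothesis with $j>i$, we have

$$\alpha\,d_t(H_j,H^*)\le o_j(E^t)\le\delta_j(t).$$

These hypotheses jointly contribute at most

$$\alpha^{-1}\sup_j\delta_j(t),\tag{11}$$

where $j$ ranges over all entries ever made on this stream. Each $\delta_j(t)$ tends to $0$, and $\delta_j(t)\le1/j$. Hence (11) tends to $0$, whatever the later hypotheses are.

*Part (b).* If $G$ is on $L$, use (a) and (1). Otherwise let $L$ list $H_1,\dots,H_{n-1}$, and put $H_n=G$. Under the stated condition, $o_n(E^t)\to0$. By (6), $G$ is then $G$-a.s. cleared at $E^t$ for all large $t$, irrespective of its date. At these times $W\ge2^{-n}G(E^t)$.

Each other weight is the value at $E^t$ of one of the measures $2^{-j}H_j$ and $2^{-j}\widetilde H_j$, with $j<n$. These finitely many measures are fixed by $L$. Lemma 6.3(a) shows that (10), with $H^*=G$, tends to $0$.

*Part (c).* By (3), the condition in (b) holds $G$-a.s. whenever $G\in\mathcal C$ and $L$ is over $\mathcal C$. This gives promptness.

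For the undated variant, let $H^*=H_i$ be on a record $L$ over $\mathcal C$. Let $B$ be the Borel set of streams on which (i) holds, (ii) holds for $G=H_1,\dots,H_i$, and $H_i$ is cleared at all large times. By (3), $o_i(E^t)\to0$ with $H^*$-probability one. So $H^*(B)=1$, by (6) and Lemma 6.3(a). The set $B$ depends only on $H_1,\dots,H_i$.

Take any outcome stream in $B$ and any hypothesis stream beginning with $L$. Eventually $W\ge2^{-i}H^*(E^t)$. In (10), hypotheses that are not cleared contribute nothing. The terms with $j\le i$ tend to $0$ by (ii), and the sum of the remaining terms is bounded by (11). □

***6.5. Proof that (f) implies (a) in Theorem 4.3.*** We use a separation argument by capacities, of the kind due to Mokobodzki (see [7], Chap. XI). For the related duality between tests and mixtures without regularity assumptions, see [16].

Fix $H\in\mathcal C$. Let $\mathcal Z$ be the compact metrizable space of measures on $\Omega$ of mass at most $1$. For $\mathcal A\subseteq\mathcal Z$, put

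$$\gamma(\mathcal A):=\inf_g\Big[\int(1-g)\,dH+\sup_{m\in\mathcal A}\int g\,dm\Big],\tag{12}$$

where $g$ ranges over Borel functions $\Omega\to[0,1]$, and an empty supremum is $0$.

Choquet's theorem ([14], Theorem 30.13) applies to a finite nonnegative set function on a Polish space that is monotone, is continuous along increasing unions, and on each compact set equals the infimum of its values on open supersets. It says that the value on an analytic set is the supremum of the values on its compact subsets. Clearly $\gamma$ is monotone and at most $1$. We check the other two conditions.

*Increasing unions.* Let $\mathcal A_n$ increase to $\mathcal A$, and choose $g_n$ within $1/n$ of optimal for $\mathcal A_n$. After passing to a subsequence, the two terms in (12) converge to numbers $\beta_1,\beta_2$ with $\beta_1+\beta_2=\lim_n\gamma(\mathcal A_n)$.

By weak compactness in $L^2(H)$ and Mazur's lemma, there are finite convex combinations $h_n$ of $g_n,g_{n+1},\dots$ that converge $H$-a.s. Put $g=\liminf_nh_n$. Then $\int(1-g)\,dH=\beta_1$, and Fatou's lemma gives $\int g\,dm\le\beta_2$ for each $m\in\mathcal A$. Thus $\gamma(\mathcal A)\le\lim_n\gamma(\mathcal A_n)$, as required.

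*Compact sets.* Let $\mathcal A$ be compact and nonempty. For a probability measure $V$ on $\mathcal A$, let $\bar m_V=\int m\,V(dm)$. For continuous $g:\Omega\to[0,1]$, the function

$$F(g,V)=\int(1-g)\,dH+\int g\,d\bar m_V$$

is affine in each argument. It is continuous in $V$, which ranges over a compact convex set. Under these conditions Fan's minimax theorem [8] gives $\inf_g\max_VF=\max_V\inf_gF$.

The left side is (12) with $g$ restricted to continuous functions, so it is at least $\gamma(\mathcal A)$. On the right side, admitting Borel $g$ does not change the infimum, since continuous functions are dense in $L^1(H+\bar m_V)$. That infimum is thus at most $\gamma(\mathcal A)$, and it equals the mass of the largest common minorant $H\wedge\bar m_V$. Therefore

$$\gamma(\mathcal A)=\max_V\,(H\wedge\bar m_V)(\Omega),\tag{13}$$

and continuous functions suffice in (12). If a continuous $g$ is within $\eta$ of optimal, then the set of $m$ with $\int g\,dm<\eta+\sup_{m'\in\mathcal A}\int g\,dm'$ is an open superset of $\mathcal A$ on which $\gamma$ is at most $\gamma(\mathcal A)+2\eta$.

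*Conclusion.* The relation $E^\omega\in D(G,H)$ is Borel in $(G,E^\omega)$, so the map $\Phi(G):=G(\cdot\cap D(G,H))$ is Borel. Hence $\Phi(\mathcal C)$ is analytic. By the Jankov–von Neumann theorem ([14], Theorem 18.1), every analytic relation between Polish spaces has a universally measurable selector. So $\Phi$ has a universally measurable right inverse from $\Phi(\mathcal C)$ into $\mathcal C$.

Every probability measure $V$ on a compact $\mathcal A\subseteq\Phi(\mathcal C)$ therefore lifts to a prior $\Pi$ on $\mathcal C$ with $m_\Pi=\bar m_V$. By (f) and (13), $\gamma(\mathcal A)=0$. By Choquet's theorem, $\gamma(\Phi(\mathcal C))=0$.

Choose $g_n$ making the bracket in (12) at most $2^{-n}$ for $\Phi(\mathcal C)$. Then $g_n\to1$ $H$-a.s., while $g_n\to0$ $\Phi(G)$-almost everywhere for each $G\in\mathcal C$. A test of $H$ with pass set inside $\{g_n\to1\}$ satisfies (3). □

***6.6. Proofs of Propositions 4.5 and 4.6.***

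*Proof of Proposition 4.5.* The argument follows a known pattern for families of orthogonal measures; compare [9].

Assume the continuum hypothesis. Well-order a testable class so that every member has countably many predecessors. By (3), the Borel set

$$B_H:=A_H\setminus\bigcup_{G\text{ before }H}\big(A_G\cap D(G,H)\big)$$

has $H$-probability one. Any two members $G,H$ agree on all of $B_G\cap B_H$. Choose tests $p'_H$ with pass sets inside $B_H$, and let the method follow a hypothesis $H_j$ on the record that maximizes $2^{-j}p'_{H_j}(E^t)$.

If $H^*$ is proposed and passes $p'_{H^*}$, this maximum is eventually bounded away from $0$. So only finitely many hypotheses are ever followed. Any that is followed infinitely often passes its own test, and hence agrees with $H^*$. The method is fully scheme-independent.

For the other direction, identify a stream with the pair $(a,b)$ of its odd and even subsequences. Let $H_a$ fix the first coordinate at $a$ and draw the second from $\lambda$. Let $G_b$ do the reverse. These hypotheses form a compact class. It is testable, since the support of each member is null for every other member.

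Suppose it has a fully scheme-independent method, with probability-one sets $B(H_a)$ and $B(G_b)$. On the stream $(a,b)$ the forecasts of $H_a$ and $G_b$ always differ by $1/2$. Considering a record that contains both, we see that $(a,b)\notin B(H_a)\cap B(G_b)$.

Let $X\subseteq\Omega$ be any set that is not $\lambda$-null. For every $b$ there is $a\in X$ with $(a,b)\in B(G_b)$. So the null sets $\{b:(a,b)\notin B(H_a)\}$, for $a\in X$, cover $\Omega$. But in the random real model there is a non-null set of size $\aleph_1$, while $\aleph_1$ null sets do not cover $\Omega$ [2]. In that model no such method exists. □

*Proof of Proposition 4.6.* Let block $k\ge1$ consist of the times $k^2\le t<(k+1)^2$. In this block the method takes the first $\lfloor\sqrt k\rfloor$ hypotheses on the current list, or all of them if there are fewer. It gives them equal weights at time $k^2$, updates by their next-step probabilities on the outcomes since then, and forecasts with the resulting mixture. Where this is undefined it forecasts $1/2$. The method is undated.

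Fix a scheme. Let $Q$ be the measure generated by the same procedure, but using throughout each block the list as it stood at the start of that block. Among the first $N$ blocks, the two procedures can differ only in those where one of the first $\sqrt N$ hypotheses arrives. These blocks contain $O(N^{3/2})$ times. It therefore suffices to prove the claim for $Q$.

Let $Y_k$ be the sum of $d_t(Q,H^*)^2$ over block $k$ if $Q$ uses $H^*$ in that block, and $0$ otherwise. In the former case, which is determined at the start of the block, $Q$ gives each continuation through the block at least $1/k$ times its conditional $H^*$-probability. The chain rule for relative entropy and Pinsker's inequality give $\mathbb E_{H^*}Y_k\le\frac12\ln k$.

Hence $\sum_kY_k/k^2<\infty$ a.s., and Kronecker's lemma gives $\sum_{k\le N}Y_k=o(N^2)$. If $H^*$ is proposed, then $Q$ uses it in all but finitely many blocks. So the average squared error tends to $0$, and with it the average absolute error. □
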